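# The limits of greedy uncertainty reduction for ordering items

Claude

*Autonomous unpublished manuscript*

## Abstract

GURO (Bergström et al., 2024) learns an ordering of items by repeatedly comparing the pair with the largest product of aleatoric and epistemic uncertainty. It was derived from a bound on the ordering error that decays exponentially in the budget $T$ for well-conditioned designs, but the error of the algorithm itself was left open. We determine its order of decay in the linear Bradley–Terry model. On every fixed instance whose attribute differences span at least two dimensions, ridge-regularized GURO returns a wrong ordering with probability $\exp(-\Theta(\sqrt{T\log T}))$. We find the corresponding rate for every nonnegative power of the aleatoric factor.

With unit ridge penalty and no burn-in, we also construct $d$-dimensional instances on which GURO, with high probability, inverts 99% of all pairs at every budget between $O(d\log d)$ and $e^{\Omega(\sqrt d)}$. In the same setting, no positive, continuous, nonincreasing function of the estimated score gap can replace the aleatoric factor and give polynomial, or even quasi-polynomial, sample complexity. Cycling through all pairs achieves both exponential decay and polynomial sample complexity.

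## 1 Introduction

When comparisons come from experts, each one is costly, and it is natural to let a model decide which to request. Item attributes make this especially attractive, since a comparison of two items is then informative about many others. But the model that directs the annotator is fit to the annotator's earlier answers, and it may stop asking about the very pairs it has wrong. How much can this cost?

Bergström et al. (2024) bound the ordering error of a logistic preference model in terms of the comparisons collected. Their bound has a first-order term, which combines the predicted noise of a comparison with the uncertainty of the model, and a second-order term, which involves only the latter. Their algorithm, GURO, greedily reduces the first-order term. They leave open its optimality, lower bounds on the ordering error, and an upper bound specific to the algorithm.

**Contributions.** We prove matching upper and lower bounds, up to instance-dependent constants in the exponent, on the probability that GURO misorders the items (Section 4). They hold on every instance of dimension at least two. With a fixed ridge penalty the exponent has order $\sqrt{T\log T}$. Without a penalty, after a fixed burn-in that makes the estimator exist, it has order $\sqrt T$.

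We then show that failure need not be rare (Section 5). With unit ridge penalty and no burn-in, GURO can hold an almost reversed ordering for $e^{\Omega(\sqrt d)}$ rounds with high probability. Finally, in this setting, we rule out repairing the criterion by any other positive, continuous, nonincreasing weight. Weights that decay quickly leave wrong extrapolations unchecked, and weights that decay slowly spend the budget on pairs that are already decided.

## 2 Ordering items with greedy sampling criteria

An *instance* consists of $n$ items with attributes $x_1,\dots,x_n\in\mathbb R^d$ and a parameter $\theta_*\in\mathbb R^d$. We assume that the scores $\theta_*^\top x_i$ are distinct and that the differences $x_i-x_j$ span $\mathbb R^d$. There are $K=\binom n2$ unordered pairs. We denote an ordered pair $(i,j)$ by its vector $v=x_i-x_j$, keeping pairs distinct even when their vectors coincide.

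In a comparison, $i$ beats $j$ with probability $p_v=\sigma(v^\top\theta_*)$, independently of the past, where $\sigma(s)=1/(1+e^{-s})$. We write $\dot\sigma=\sigma(1-\sigma)$ and
$$S=\|\theta_*\|,\qquad \Delta=\min_v|p_v-\tfrac12|,\qquad p_{\min}=\min_v p_v .$$
The *ordering error* $R(\theta)$ is the fraction of pairs with $(v^\top\theta)(v^\top\theta_*)\le0$.

After $t$ comparisons, let $N_v(t)$ count the wins of $i$ over $j$, and let $n_v(t)=N_v(t)+N_{-v}(t)$. For a ridge penalty $\lambda\ge0$, the estimate is
$$\theta_t=\arg\min_\theta F_t(\theta),\qquad F_t(\theta)=-\sum_vN_v(t)\log\sigma(v^\top\theta)+\frac\lambda2\|\theta\|^2 .$$
Sums run over ordered pairs unless stated otherwise. The predicted noise and the Hessian are
$$q_v(t)=\dot\sigma(v^\top\theta_t),\qquad \mathbf H_t=\lambda I+\sum_vN_v(t)\,q_v(t)\,vv^\top .$$
We drop the argument $t$ when it is clear.

The *greedy rule with weight* $\varphi$ selects at time $t$ a pair that maximizes
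$$G_t(v)=\varphi(|v^\top\theta_t|)\,\|v\|^2_{\mathbf H_t^{-1}},\qquad\text{where } \|v\|_A^2=v^\top Av. \tag{1}$$
Ties are broken in a fixed order. The selected pair becomes comparison $t+1$. The weights $\varphi=\dot\sigma^a$ include GURO ($a=2$), the adaptive Wynn algorithm for D-optimal design ($a=1$), and the NormMin baseline of Bergström et al. ($a=0$). Their Algorithm 1 is stated with $\lambda=0$, and their experiments use $\lambda=1$.

## 3 Related work

**Active preference learning:** Zhao and Jun (2026) give a fixed-confidence lower bound for classifying all pairs, and an elimination algorithm whose leading term nearly matches it when logits are bounded. They also exhibit a gap between a G-optimal method and their own greedy rule. Das et al. (2024) analyze the criterion behind NormMin for policy optimization. Jun et al. (2021) show that large logits can make logistic bandits hard for every algorithm. Our hard instances, in contrast, are solved in polynomially many rounds by a nonadaptive rule.

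**Ranking and selection:** The closest precedents for Section 4 are Wu and Zhou (2018) and Li and Wan (2026). The former prove subexponential error for OCBA allocation rules with a constant initial sample. The latter characterize when tracking a target allocation forces a zero error exponent, by changing measure to an alternative under which the informative observations are rarely taken. Both restore exponential decay through uniform exploration. The first step of our lower bound uses this change of measure, which by itself yields only $e^{-o(T)}$. We identify the order of the exponent and prove a matching upper bound, in a model where all pairs share one parameter.

**Sequential design and logistic regression:** Allocating samples by estimated variance is known to risk undersampling. Antos et al. (2010) counter this with forced exploration, and Carpentier et al. (2011) with optimism. Freise et al. (2021) study consistency and asymptotic normality for the adaptive Wynn algorithm. Theorem 2 is a quantitative relative of the sampling bias described by Dasgupta and Hsu (2008). Splitting logistic data into an overlapping part and a separated part goes back to Albert and Anderson (1984); see also Ji and Telgarsky (2019).

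## 4 How often is the greedy ordering wrong?

We first record what is achievable without adaptivity. Let $\mathrm{kl}$ be the Bernoulli relative entropy, and define
$$J_t=\sum_{\text{unordered pairs}}n_v\,\mathrm{kl}(N_v/n_v,\;p_v),$$
where pairs that have not been compared contribute zero. In this section we allow a burn-in.

**Assumption 1.** The run starts from a fixed history of $t_0\ge0$ comparisons, and probabilities are conditional on it. If $\lambda=0$, then $F_{t_0}$ has a unique minimizer.

**Lemma 1 (Concentration).** *For every data set and every pair with $n_v(t)>0$,*
$$|\sigma(v^\top\theta_t)-p_v|^2\le\frac{2J_t+\lambda S^2}{n_v(t)}. \tag{2}$$
*For every sampling rule and every $x$,*
$$P\Big(\max_{t_0\le t\le T}J_t\ge x\Big)\le p_{\min}^{-t_0}(T+1)^{2K}e^{-x}. \tag{3}$$

The proof is a standard argument by types and is given in Appendix A. An inverted pair has $|\sigma(v^\top\theta_T)-p_v|\ge\Delta$, so we obtain the following benchmark.

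**Proposition 1.** *Let $\lambda=1$ and $t_0=0$. A rule that compares every pair at least $T/(4K)$ times satisfies*
$$P(R(\theta_T)>0)\le(T+1)^{2K}\exp\Big(\frac{S^2}2-\frac{\Delta^2T}{8K}\Big).$$

For $T\ge2K$, this covers cycling through the pairs, and also GURO with every second round given to such a cycle.

Our lower bound concerns large ordering errors. Consider the unit vectors $u$ that are normal to a hyperplane spanned by pairs. Let $\epsilon_0$ be the largest fraction of pairs with $(v^\top u)(v^\top\theta_*)<0$ over all such $u$. Then $\epsilon_0>0$ on every instance. If the attributes are drawn from a joint density, then almost surely
$$\epsilon_0\ge1-\binom d2\Big/\binom n2 .$$
Both facts are proved in Appendix A.

**Theorem 1 (Rate of the ordering error).** *Fix an instance with $d\ge2$, a penalty $\lambda\ge0$ and a power $a\ge0$, and let Assumption 1 hold. Put $L_T=1+\lambda\log T$ and*
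$$r_T=\begin{cases}T,&a\le1,\\ T^{1/a}L_T^{\,1-1/a},&a>1.\end{cases}$$
*There are $c,C>0$, independent of $T$, such that the greedy rule with weight $\dot\sigma^a$ satisfies, for all large $T$,*
$$e^{-Cr_T}\le P\big(R(\theta_T)\ge\epsilon_0\big)\le P\big(R(\theta_T)>0\big)\le e^{-cr_T}.$$
*Moreover, there is a second parameter $\theta'$ such that, for all large $T$, every estimator of the ordering from the collected data errs with probability at least $e^{-Cr_T}$ under $\theta_*$ or under $\theta'$.*

The proof is in Appendix B. For GURO, $r_T$ has order $\sqrt{T\log T}$ if $\lambda>0$ and equals $\sqrt T$ if $\lambda=0$. As $\delta\to0$, ridge-regularized GURO therefore needs
$$\Theta\!\left(\frac{\log^2(1/\delta)}{\log\log(1/\delta)}\right)$$
comparisons to reach failure probability $\delta$, against $O(\log(1/\delta))$ in Proposition 1. For generic attributes with $n\gg d$, inverting almost every pair has an exponent of the same order as inverting a single pair. The last statement of the theorem shows that the loss lies in the data collected.

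An informal calculation explains the rate. Suppose that a pair has been compared $N$ times and that the worse item has won every time. The fit gives $Nq_v\approx L_T$, so the pair has criterion value about $q_v^{a-1}/N\approx L_T^{a-1}/N^a$. A pair in another direction, answered normally, has a value of order $1/T$. It absorbs the rest of the budget once $N\approx r_T$, so about $r_T$ unlucky answers suffice. The proof must show that the rule can enter and remain in this state in any geometry, and that no cheaper way to fail exists.

## 5 Can another weight do better?

Theorem 1 concerns rare events on a fixed instance, and it suggests lowering the power to $a\le1$. We now ask for only a constant probability of success and let the instance grow.

**Assumption 2.** The penalty is $\lambda=1$ and there is no burn-in. The weight $\varphi:[0,\infty)\to(0,1]$ is fixed, continuous and nonincreasing, with $\varphi(0)=1$.

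Rescaling $\varphi$ does not change the rule, so this includes every power of $\dot\sigma$. All instances in this section have $\|x_i\|\le1$.

**Theorem 2 (Quickly decaying weights).** *Let Assumption 2 hold and fix an integer $B\ge2$. There are $c,C>0$, depending only on $\varphi$ and $B$, with the following property. For every large $m$ there is an instance with*
$$d=m+1,\qquad n=2Bm,\qquad S\le C\sqrt{m\log m},\qquad \Delta\ge c/m$$
*on which, with probability at least $1-1/m$,*
$$R(\theta_T)>1-\frac1B\qquad\text{for all } T \text{ with }\quad Cm\log m\le T\le\frac1{\varphi(c\sqrt m)} .$$

For GURO, and for every power $a>0$, the upper limit is $e^{\Omega(\sqrt d)}$. On the same instances, Proposition 1 gives exact recovery with high probability from $O(d^6\log d)$ comparisons. In the construction, the rule learns $m$ coordinates from one group of items. It then extrapolates to the other groups so confidently that it does not compare them within this range of budgets.

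GURO does reduce its own objective on these runs. The proof shows that $\max_v q_v^2\|v\|^2_{\mathbf H_T^{-1}}=O(d/T)$ throughout the stated range. The first-order term $\alpha_*$ in Theorem 1 of Bergström et al. is then at most $\exp(-T/\mathrm{poly}(d))$, while the ordering is almost reversed. Hence the second-order term cannot be dropped from the regularized version of their bound.

A weight that decays slowly avoids this example but fails on another.

**Theorem 3 (Slowly decaying weights).** *Let Assumption 2 hold. There is an absolute constant $C$ such that, for every large $T$, some instance with $n=3$, $d=2$,*
$$S\le C\log T\qquad\text{and}\qquad \Delta^{-2}\le\frac{C\log T}{\varphi(C\log T)}$$
*has $P(R(\theta_T)>0)\ge0.4$.*

In particular, NormMin can fail on three items with a budget exponential in $S+\Delta^{-2}$. This agrees with the observation of Bergström et al. that it can perform worse than uniform sampling. Theorems 2 and 3 are proved in Appendix C.

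Together, the two examples cover every weight. Define the *size* of an instance as $\max\{n,d,S,1/\Delta\}$. Call a nondecreasing function $f:[1,\infty)\to\mathbb N$ a *sufficient budget* if $P(R(\theta_T)>0)\le1/3$ whenever the instance has size at most $Z$ and $T\ge f(Z)$. Enlarging $f$ preserves this property, so we may assume $f(Z)\ge Z^2$. By Proposition 1, cycling through the pairs has a sufficient budget of order $Z^6\log Z$.

**Theorem 4 (No weight suffices).** *Under Assumption 2, every sufficient budget $f(Z)\ge Z^2$ for the greedy rule satisfies*
$$f(f(Z))\ge e^{c\sqrt Z}$$
*for all large $Z$, where $c>0$ depends only on $\varphi$. In particular, no sufficient budget is bounded by $\exp((\log Z)^{O(1)})$.*

*Proof.* The instance of Theorem 2 has size at most $C_1m$ for some $C_1\ge1$. For large $m$, the budget $f(C_1m)\ge m^2$ exceeds the lower limit in that theorem. Since this budget is sufficient, it must also exceed the upper limit $1/\varphi(c\sqrt m)$. By monotonicity,
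$$1/\varphi(s)\le f(C_2s^2)\qquad\text{for all large }s.$$
Hence $1/\varphi(C\log T)\le F:=f(C_3\log^2T)$ for some $C_3\ge1$. As $F\ge\log^4T$, the instance of Theorem 3 has size at most
$$\max\{3,\;C\log T,\;\sqrt{CF\log T}\}\le F$$
for large $T$. The rule fails on it with probability above $1/3$, so $T<f(F)$. Taking $T=\lfloor\exp\sqrt{Z/C_3}\rfloor$ proves the inequality. The last claim follows because quasi-polynomial bounds are closed under composition. ∎

## 6 Conclusion

The exponential decay suggested by the retrospective bound of Bergström et al. does not hold for GURO on any instance of dimension at least two. With a ridge penalty, the correct exponent has order $\sqrt{T\log T}$. Under Assumption 2, no reweighting of the criterion gives polynomial worst-case sample complexity. Giving every second round to a cycle through the pairs removes both obstructions.

The constants in Theorem 1 depend on the instance, and we do not determine the leading constant in the exponent. We analyze the exact Hessian and the deterministic criterion (1). The results do not cover approximate Hessian updates or the posterior sampling used by BayesGURO. Theorems 2–4 are worst-case statements and are compatible with GURO's good performance on the data sets where it was tested. Finding conditions on the attributes that explain that performance remains open.

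## References

- A. Albert and J. A. Anderson (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71.
- A. Antos, V. Grover and C. Szepesvári (2010). Active learning in heteroscedastic noise. *Theoretical Computer Science* 411.
- H. Bergström, E. Carlsson, D. Dubhashi and F. D. Johansson (2024). Active preference learning for ordering items in- and out-of-sample. *NeurIPS*. arXiv:2405.03059.
- A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos and P. Auer (2011). Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*.
- N. Das, S. Chakraborty, A. Pacchiano and S. R. Chowdhury (2024). Active preference optimization for sample efficient RLHF. arXiv:2402.10500.
- S. Dasgupta and D. Hsu (2008). Hierarchical sampling for active learning. *ICML*.
- F. Freise, N. Gaffke and R. Schwabe (2021). The adaptive Wynn algorithm in generalized linear models with univariate response. *Annals of Statistics* 49.
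- A. J. Hoffman (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.
- Z. Ji and M. Telgarsky (2019). The implicit bias of gradient descent on nonseparable data. *COLT*.
- K.-S. Jun, L. Jain, B. Mason and H. Nassif (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
- Z. Li and Y. Wan (2026). Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.
- D. Wu and E. Zhou (2018). Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.
- Y. Zhao and K.-S. Jun (2026). Towards optimality in active preference learning. arXiv:2602.01581.

## A Proof of Lemma 1 and bounds on $\epsilon_0$

Throughout the appendices, each unordered pair has its own infinite *tape* of independent outcomes. Its $k$th comparison reads the $k$th entry. A burn-in fixes the first entries of the tapes.

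*Proof of Lemma 1.* Up to a term that does not depend on $\theta$,
$$F_t(\theta)=\sum_{\text{unordered pairs}}n_v\,\mathrm{kl}\big(N_v/n_v,\sigma(v^\top\theta)\big)+\frac\lambda2\|\theta\|^2 .$$
Let $E=J_t+\lambda S^2/2$. Since $F_t(\theta_t)\le F_t(\theta_*)$, both $\mathrm{kl}(N_v/n_v,\sigma(v^\top\theta_t))$ and $\mathrm{kl}(N_v/n_v,p_v)$ are at most $E/n_v$. By Pinsker's inequality, both $\sigma(v^\top\theta_t)$ and $p_v$ lie within $\sqrt{E/(2n_v)}$ of $N_v/n_v$. This gives (2).

For (3), fix a vector of counts $(N_v)\in\{0,\dots,T\}^{2K}$, and let $J$ be its value of $J_t$. The probability that the first $n_v$ entries of a tape contain exactly $N_v$ wins is at most $\exp(-n_v\mathrm{kl}(N_v/n_v,p_v))$. By independence, all tapes agree with the count vector with probability at most $e^{-J}$. Sum over the count vectors with $J\ge x$. Conditioning on the burn-in multiplies probabilities by at most $p_{\min}^{-t_0}$. ∎

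*Bounds on $\epsilon_0$.* The polyhedral cone $\{u:(v^\top u)(v^\top\theta_*)\le0\text{ for all }v\}$ contains $-\theta_*$. It contains no line, because the pairs span $\mathbb R^d$. It therefore has an extreme ray $u$, and $u^\perp$ is spanned by pairs. This $u$ reverses every pair outside $u^\perp$, so $\epsilon_0>0$.

If the attributes have a joint density, then almost surely any $d$ pairs forming a forest on the items are linearly independent. The graph of pairs in $u^\perp$ then has a spanning forest with at most $d-1$ edges, so it has at most $\binom d2$ edges. ∎

## B Proof of Theorem 1

Here $\varphi=\dot\sigma^a$ and $g_t=\max_vG_t(v)$. Constants $c,C>0$ may change from line to line. They depend on the instance, $\lambda$, $a$ and the burn-in, and on nothing else unless stated. We write $\Pi_W$ for the orthogonal projection onto a subspace $W$.

### B.1 Deterministic estimates

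The first-order condition for $\theta_t$ is
$$\lambda\theta_t=\sum_vN_v\,\sigma(-v^\top\theta_t)\,v. \tag{4}$$
For $t\ge1$ we have $n_vq_vvv^\top\preceq\mathbf H_t\preceq CtI$, and hence
$$c\,q_v^a/t\le G_t(v)\le q_v^{a-1}/n_v . \tag{5}$$

If $\lambda=0$, then for each $y\ne0$ some outcome $v$ in the burn-in has $v^\top y<0$. Otherwise $F_{t_0}$ would be nonincreasing along $y$, contrary to Assumption 1. Writing $s_-=\max(-s,0)$, compactness gives
$$\sum_vN_v(t)(v^\top y)_-\ge c\|y\|\qquad(\lambda=0,\ t\ge t_0). \tag{6}$$
In particular, $\theta_t$ and $\mathbf H_t^{-1}$ exist for all $t\ge t_0$.

**Lemma 2.** *If $\lambda>0$, then $\|\theta_t\|\le C\log(t+2)$ for every data set, where $C$ depends only on the attributes and $\lambda$.*

*Proof.* We use Hoffman's (1952) bound. For each matrix $A$ there is $C_A$ such that every nonempty polyhedron $\{y:Ay\ge b\}$ contains a point of norm at most $C_A\max_i\max(b_i,0)$.

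Let $\ell=\log(t+2)$. The system $v^\top y\ge\min(v^\top\theta_t,\ell)$, over all ordered pairs $v$, is solved by $\theta_t$. It therefore has a solution with $\|y\|\le C\ell$. Replacing $\theta_t$ by $y$ increases the loss of each observation by at most $e^{-\ell}$. So $F_t(\theta_t)\le F_t(y)$ gives $\frac\lambda2\|\theta_t\|^2\le\frac\lambda2C^2\ell^2+1$. ∎

The next lemma says that a direction can be ignored only if many comparisons support the model's confidence in it.

**Lemma 3.** *Let $W$ be a proper subspace spanned by pairs, and suppose that $\|\Pi_W(\theta_t-\theta_*)\|\le1$. Let $M$ be the number of comparisons of pairs outside $W$ up to time $t$, and let $q=\max_{v\notin W}q_v$. There are constants $c,q_0>0$ such that:*

*(a) $g_t\ge c\,q^a/(\lambda+Mq)$.*

*(b) If $q\le q_0$, then $Mq\ge c\,(1+\lambda\log(1/q))$.*

*Proof.* There are finitely many choices of $W$, so the constants can be taken uniform in $W$.

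(a) Let $v\notin W$ attain $q$, and put $y=\Pi_{W^\perp}v$. Then $y^\top\mathbf H_ty\le(\lambda+CMq)\|y\|^2$. By Cauchy–Schwarz,
$$\|v\|^2_{\mathbf H_t^{-1}}\ge\frac{(v^\top y)^2}{y^\top\mathbf H_ty}\ge\frac c{\lambda+Mq}.$$

(b) Put $y=\Pi_{W^\perp}\theta_t$, so that $\|\theta_t-y\|\le S+1$. Since $\dot\sigma(s)\ge e^{-|s|}/4$, every $v\notin W$ has $|v^\top\theta_t|\ge\log(1/(4q))$. For small $q_0$, it follows that $v^\top y$ has the sign of $v^\top\theta_t$, and that $\|y\|\ge c\log(1/q)$.

If this sign is positive, then $\sigma(-v^\top\theta_t)\le2q$. If it is negative, then $\sigma(-v^\top\theta_t)\ge1/2$. Taking the inner product of (4) with $y$ gives
$$\lambda\|y\|^2+\frac12\sum_vN_v(v^\top y)_-\le CMq\,\|y\| .$$
For $\lambda>0$, the first term yields the claim. For $\lambda=0$, the second term does, by (6). ∎

### B.2 The upper bound

We prove that for every $\eta\in(0,1]$ there is $c_\eta>0$ such that, for large $T$,
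$$P(\|\theta_T-\theta_*\|>\eta)\le e^{-c_\eta r_T}. \tag{7}$$
Since the scores are distinct, this gives the upper bound in Theorem 1. By Borel–Cantelli, it also gives $\theta_t\to\theta_*$ almost surely.

**Step 1. Frequently compared pairs are well estimated.** Let $m=\kappa r_T$, where $\kappa\le1/(2K)$ is a small constant chosen below. Call a pair *heavy* at time $t$ if $n_v(t)\ge m$, and let $W_t$ be the span of the heavy pairs.

We work on the event $\max_{t_0\le t\le T}J_t<\kappa'm$. By (3), its complement has probability at most $e^{-\kappa\kappa'r_T/2}$ for large $T$. On this event, (2) gives $|\sigma(v^\top\theta_t)-p_v|^2\le3\kappa'$ for heavy pairs and large $T$. There are finitely many sets of pairs, so choosing $\kappa'$ small in terms of $\eta$ ensures that
$$\|\Pi_{W_t}(\theta_t-\theta_*)\|\le\eta\qquad\text{for all }t_0\le t\le T .$$
The spaces $W_t$ increase with $t$. It remains to find one $t\le T$ with $W_t=\mathbb R^d$. The constants in the next two steps do not depend on $\kappa$.

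**Step 2. A time at which the criterion is small.** Let $w$ be the most compared pair at time $T$, and let $t<T$ be the last time it is selected. For large $T$ we have $n_w(t)\ge T/K-1\ge m$. So $w$ is heavy at time $t$, and $q_w(t)\ge c$. By (5),
$$g_t=G_t(w)\le C/T .$$

**Step 3. The heavy pairs span.** Suppose that $W_t\ne\mathbb R^d$. Apply Lemma 3 to $W_t$, for which $M\le Km$. Part (a) gives
$$q^a\le C(\lambda+mq)/T. \tag{8}$$
If $a\le1$, then $mq/T=\kappa q\le\kappa q^a$. For small $\kappa$, this gives $q\le q^a\le C/T$. If $a>1$, then (8) gives
$$q\le C\max\{T^{-1/a},(m/T)^{1/(a-1)}\}\le C(L_T/T)^{1/a}.$$
In both cases $q\le T^{-c}$ for large $T$, so part (b) gives $mq\ge cL_T$. In particular $\lambda\le Cmq$, and (8) becomes
$$q^{a-1}\le Cm/T .$$

For $a\le1$, this implies $1\le C\kappa$. For $a>1$, substituting $q\ge cL_T/m$ gives $m^a\ge cTL_T^{a-1}=c\,r_T^a$, that is, $\kappa^a\ge c$. Both conclusions are false for small $\kappa$. This proves (7). ∎

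### B.3 A run that starves one direction

**Lemma 4.** *Let $a>1$ and $d\ge2$. Let $W$ be a hyperplane spanned by pairs, with unit normal $u$, and let $M_t$ count the comparisons of pairs outside $W$ up to time $t$. There is a law $\tilde P$ for the run, under which pairs in $W$ are answered according to the true model, with the following property. For some constant $C'$ and every large $T$, with $\tilde P$-probability at least $1/2$,*
$$M_T\le C'r_T\qquad\text{and}\qquad(v^\top\theta_T)(v^\top u)>0\quad\text{for all }v\notin W. \tag{9}$$

*Proof.* We will choose a small $\kappa\in(0,1)$, then a large $s$, then a large time $t_1$. The constants $c,C$ do not depend on these three choices.

Call a time $t$ *anchored* if $\|\Pi_W(\theta_t-\theta_*)\|\le1$. At such a time, $q_w\ge c$ for every pair $w\in W$. Such a pair exists because $d\ge2$, so $g_t\ge c/t$ by (5). Using (5) again, a pair $v$ selected at an anchored time satisfies
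$$n_v(t)\le Ct\,q_v(t)^{a-1}. \tag{10}$$

**Step 1. Entering the starved state.** First generate the tapes from $\theta^s=\theta_*+su$. This parameter agrees with $\theta_*$ on $W$ and has distinct scores for large $s$. By (7), applied to $\theta^s$, we have $\theta_t\to\theta^s$ almost surely. All late times are therefore anchored, and (10) gives
$$\limsup_{t\to\infty}M_t/t\le C\max_{v\notin W}\dot\sigma(v^\top\theta^s)^{a-1}.$$
Choose $s$ so that the right side is below $\kappa$. For every sufficiently large deterministic $t_1$, the following then hold together with probability at least $3/4$:

1. All times in $[t_1/2,t_1]$ are anchored.
2. $M_{t_1}\le\kappa t_1$.
3. For every pair $w\in W$ and every $k\ge1$, the mean $\bar p_{w,k}$ of its first $k$ tape entries satisfies $k\,\mathrm{kl}(\bar p_{w,k},p_w)\le\kappa\max(k,t_1)$.

The third property follows from the strong law of large numbers. We also take $t_1>2t_0$ so large that $L_t\le\kappa t$ for all $t\ge t_1$.

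Define $\tilde P$ by following this run until time $t_1$. Afterwards, pairs in $W$ continue to read their tapes, and every other comparison is won by the item with the larger value of $u^\top x_i$. We work on the event where properties 1–3 hold, and show by induction that all later times are anchored. Fix $t>t_1$ and assume that all times in $[t_1/2,t)$ are anchored.

**Step 2. Few comparisons fall outside $W$.** Suppose that $v\notin W$ is selected at a time $\tau\in[t_1,t)$, and orient it so that $v^\top u>0$. At most $\kappa t_1$ recorded outcomes have a negative inner product with $u$. Taking the inner product of (4) with $u$, and using $\sigma(-v^\top\theta_\tau)\ge q_v$, gives
$$\lambda u^\top\theta_\tau\ge cN_vq_v-C\kappa t_1 .$$
By Lemma 2, the left side is at most $CL_\tau$; it is zero if $\lambda=0$. Since $N_{-v}\le\kappa t_1$, we obtain $n_vq_v\le C(\kappa t_1+L_\tau)$. Multiplying (10) by $n_v^{a-1}$ yields
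$$n_v(\tau)^a\le C\tau(\kappa t_1+L_\tau)^{a-1}.$$
Apply this at the last selection of each pair in $[t_1,t)$, and use property 2 for pairs with no such selection. We obtain
$$M_t\le Ct^{1/a}(\kappa t_1+L_t)^{1-1/a}\le C\kappa^{1-1/a}\,t. \tag{11}$$

**Step 3. Time $t$ is anchored.** Some pair is selected at least $t/(3K)$ times during $[t/2,t)$. At its last selection $\tau$ in this interval, (5) and $a>1$ give $g_\tau\le C/t$. Since $\tau$ is anchored, $\|w\|^2_{\mathbf H_\tau^{-1}}\le C/t$ for all pairs $w\in W$. These pairs span $W$, so every $y\in W$ satisfies
$$\|y\|^2\le C\max_{\text{pairs }w\in W}(w^\top y)^2\le\frac Ct\,y^\top\mathbf H_\tau y\le\frac Ct\Big[(\lambda+CM_t)\|y\|^2+\sum_{\text{pairs }w\in W}N_w(t)(w^\top y)^2\Big].$$
By (11), for small $\kappa$ and large $t_1$ the first term on the right can be absorbed into the left side. Hence the last sum is at least $ct\|y\|^2$ for all $y\in W$.

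It follows that the pairs in $W$ with $n_w(t)\ge c't$ span $W$, for a constant $c'$ independent of our three choices. Otherwise, a nonzero $y\in W$ orthogonal to all of them would make the sum at most $Cc't\|y\|^2$.

Each pair outside $W$ contributes at most $n_v\log(1/p_{\min})$ to $J_t$. Together with property 3 and (11), this gives
$$J_t\le K\kappa t+CM_t\le C\kappa^{1-1/a}t .$$
The deterministic inequality (2) now shows that the spanning pairs satisfy
$$|\sigma(w^\top\theta_t)-p_w|^2\le C\kappa^{1-1/a}+C/t_1 .$$
For small $\kappa$ and large $t_1$, time $t$ is therefore anchored. This closes the induction. The first inequality in (11) then gives $M_T\le C'r_T$ for all $T>t_1$, with a deterministic $C'$ that depends on $t_1$.

**Step 4. The estimate follows $u$.** We first show that $M_t\to\infty$. If $M_t$ were bounded, Lemma 3(b) would bound $q$ away from zero, and Lemma 3(a) would then bound $g_t$ away from zero. But some pair is selected infinitely often, so $\liminf_t g_t=0$ by (5).

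Now suppose that $u^\top\theta_t\le A$ along a subsequence, for some $A>0$. These times are anchored, so $\sigma(-v^\top\theta_t)$ is bounded away from zero for all $v$ with $v^\top u>0$. By (4), there is then $c_A>0$ with
$$\lambda A\ge c_A(M_t-\kappa t_1)-C\kappa t_1$$
along the subsequence. This contradicts $M_t\to\infty$.

Thus $u^\top\theta_t\to\infty$ while $\Pi_W\theta_t$ stays bounded. So (9) holds for all sufficiently late times on an event of probability at least $3/4$. It therefore holds with probability at least $1/2$ at each large $T$. ∎

### B.4 The lower bound

Let $a>1$, and apply Lemma 4 with a normal $u$ that attains $\epsilon_0$. On the event (9), $R(\theta_T)\ge\epsilon_0$.

The probability of a history is the product of the conditional probabilities of its outcomes. For pairs in $W$, these factors are the same under $P$ and $\tilde P$. For other pairs, they are at least $p_{\min}$ under $P$ and at most $1$ under $\tilde P$. Every history $\omega$ of length $T$ that satisfies (9) therefore has
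$$P(\omega)\ge p_{\min}^{\,C'r_T}\,\tilde P(\omega).$$
Summing over these histories gives $P(R(\theta_T)\ge\epsilon_0)\ge e^{-Cr_T}$.

The same inequality for histories holds under $\theta'=\theta_*+s'u$, with its own value of $p_{\min}$. For a large fixed $s'$, this parameter has distinct scores and a different ordering. On each history, an estimator is wrong under at least one of $\theta_*$ and $\theta'$. Summing over (9) proves the last statement of the theorem.

Finally, let $a\le1$ and take $\theta'=-\theta_*$. By (7), under $\theta'$ the estimate reverses the ordering of $\theta_*$ with probability tending to one. Every history satisfies $P(\omega)\ge p_{\min}^T P_{\theta'}(\omega)$. Both claims follow in the same way. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

Constants here depend only on $\varphi$ and $B$.

**Step 1. The instance.** Choose $\xi\in(0,1]$ with $\varphi(\xi)\ge0.6$, and set
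$$\nu=1250\,\xi^{-2}\log(2m^2),\qquad\rho=\nu^{-1/2},\qquad\mu_k=\frac\xi4\Big(1+\frac km\Big)\quad(1\le k\le m).$$
Let $e_0,\dots,e_m$ be the standard basis, and let $\bar e=m^{-1/2}\sum_{k=1}^me_k$. There are $B$ groups of $2m$ items, indexed by a sign and by $k\in\{1,\dots,m\}$:
$$\text{group }0:\quad\pm\frac\rho2e_k,\qquad\qquad\text{group }b\in\{1,\dots,B-1\}:\quad\frac\rho{20}\Big(\pm e_k+\frac bB(\bar e+e_0)\Big).$$
The true parameter is
$$\theta_*=\rho^{-1}\Big(\sum_{k=1}^m\mu_ke_k-\sqrt m\,e_0\Big).$$

The differences span $\mathbb R^{m+1}$, all attributes have norm at most $1$, and $S\le2\sqrt{m\nu}$. Scores within a group differ by at least $\xi/(80m)$. Since $\rho(\bar e+e_0)^\top\theta_*\le-\sqrt m/2$, an item in a later group scores *below* an item in an earlier group by at least $\sqrt m/(40B)-1$. Hence $\Delta\ge c/m$ for large $m$.

The $k$th *axis pair* consists of the items $\pm\rho e_k/2$. Its vector is $\rho e_k$ and its logit is $\mu_k$. Let $X_{k,j}$ be the number of wins among its first $j$ tape entries, minus $j\sigma(\mu_k)$. By Hoeffding's lemma, $\exp(\pm8\alpha X_{k,j}-8\alpha^2j)$ are supermartingales in $j$. Ville's maximal inequality with $\alpha=\xi/100$ shows that
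$$|X_{k,j}|\le\frac\xi{100}(j+\nu)\qquad\text{for all }k,j \tag{12}$$
with probability at least $1-2m\,e^{-8\alpha^2\nu}=1-1/m$. We work on this event.

**Step 2. The fit when only axis pairs have been compared.** Let $n_k$ be the count of the $k$th axis pair. In this situation $e_0^\top\theta_t=0$, and $\hat\mu_k=\rho e_k^\top\theta_t$ solves
$$\psi_k(\hat\mu_k)=X_{k,n_k},\qquad\text{where }\psi_k(\mu)=\nu\mu+n_k\big(\sigma(\mu)-\sigma(\mu_k)\big).$$
The function $\psi_k$ is increasing. Since $\dot\sigma\ge0.19$ on $[-1,1]$ and $\xi/4\le\mu_k\le\xi/2$,
$$\psi_k(\xi)\ge\xi(\nu+0.095\,n_k),\qquad\psi_k(-\xi)\le-\xi(\nu+0.19\,n_k),\qquad\psi_k(\xi/10)\le\xi(0.1\,\nu-0.0285\,n_k).$$
Comparing these with (12) gives
$$|\hat\mu_k|\le\xi\ \text{ always},\qquad\qquad\hat\mu_k\ge\xi/10\ \text{ if }n_k\ge8\nu. \tag{13}$$

Call a time *late* if $n_k\ge8\nu$ for all $k$. At a late time, $\rho\bar e^\top\theta_t\ge\xi\sqrt m/10$. The estimate then places every item of a later group *above* every item of an earlier group, by at least
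$$\frac{\xi\sqrt m}{200B}-1\ge c\sqrt m .$$
So all pairs from different groups are inverted. They form a fraction $1-\frac{2m-1}{2Bm-1}>1-\frac1B$ of all pairs.

The Hessian is $\rho^2\,\mathrm{diag}(\nu,h_1,\dots,h_m)$, where $h_k=\nu+n_k\dot\sigma(\hat\mu_k)$. Let $h=\min_kh_k$. At a time that is not late, $h\le3\nu$.

**Step 3. Only axis pairs are selected.** We argue by induction over $t\le1/\varphi(c\sqrt m)$. By (13), the axis pair with $h_k=h$ has criterion value at least $0.6/h$. Write any non-axis pair as $v=\rho(v'+v_0e_0)$ with $v'\perp e_0$. Then
$$G_t(v)\le\frac{\|v'\|^2}h+\varphi(|v^\top\theta_t|)\frac{v_0^2}\nu .$$
Within a group, $v_0=0$ and $\|v'\|^2\le1/2$, so $G_t(v)\le0.5/h$.

Across groups, $\|v'\|\le0.6$ and $|v_0|\le1/20$. We claim that $\varphi(|v^\top\theta_t|)\,h/\nu\le3$. If the time is not late, this follows from $h\le3\nu$. If it is late, the quantity is at most $\varphi(c\sqrt m)(1+t/4)\le5/4$. Hence
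$$G_t(v)\le\frac{0.36+3/400}h<\frac{0.6}h .$$
An axis pair is therefore selected again.

**Step 4. Late times begin early.** A selected axis pair $l$ satisfies $1/h_l\ge0.6/h$. At a time that is not late, this gives $h_l\le5\nu$, and so $n_l\le4\nu/0.19<22\nu$. There can be at most $23m\nu$ such selections. Every time $T$ with $23m\nu\le T\le1/\varphi(c\sqrt m)$ is thus late, which proves the theorem. ∎

We also verify the claim about the objective made after Theorem 2. At the last selection of the most compared axis pair $l$, we have $h\ge0.6h_l\ge c(T/m-1)$. Counts only increase, and $\dot\sigma(\hat\mu_k)\in[0.19,0.25]$, so $h\ge cT/m$ at time $T$ as well. Therefore $\max_vG_T(v)\le1/h=O(d/T)$ throughout the stated range.

### C.2 Proof of Theorem 3

Constants here are absolute. Take $x_1=e_1/2$, $x_2=-e_1/2$ and $x_3=e_2$, and let $w=x_1-x_2=e_1$. Let $\tilde P$ be the law under which item 3 wins every comparison and the tape of $w$ consists of fair coin flips.

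**Step 1. The close pair is rarely compared under $\tilde P$.** By Lemma 2, $\|\theta_t\|\le C\log T$ for all $t\le T$. Let $V=\{x_3-x_1,\,x_3-x_2\}$. The second coordinate of (4) reads
$$\sum_{v\in V}N_v\,\sigma(-v^\top\theta_t)=e_2^\top\theta_t\le C\log T. \tag{14}$$
Thus $e_2^\top\mathbf H_te_2\le C\log T$. By Cauchy–Schwarz, each $v\in V$ has
$$G_t(v)\ge\frac{\varphi(C\log T)}{C\log T}.$$
Since $G_t(w)\le1/(n_wq_w)$, the pair $w$ can be selected only when
$$n_wq_w\le\frac{C\log T}{\varphi(C\log T)} .$$

The first coordinate of (4), together with (14), gives $|N_w-n_w\sigma(w^\top\theta_t)|\le C\log T$. With probability $1-o(1)$, the mean of the first $k$ coin flips lies in $[1/3,2/3]$ for all $k\ge\log T$. On this event, at each time either $n_w\le C\log T$, or else $\sigma(w^\top\theta_t)\in[1/4,3/4]$ and so $q_w\ge3/16$. After enlarging $C$, we conclude that with $\tilde P$-probability $1-o(1)$,
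$$n_w(T)\le N:=\Big\lceil\frac{C\log T}{\varphi(C\log T)}\Big\rceil .$$

**Step 2. Two parameters that the run cannot distinguish.** Let $\gamma=1/(4\sqrt N)$ and $\theta^\pm=(\pm\gamma,\,2\log T)$. For large $T$, both have $S\le3\log T$ and $\Delta=\sigma(\gamma)-1/2\ge\gamma/5$. So they satisfy the bounds in the theorem.

We have $\mathrm{kl}(1/2,\sigma(\pm\gamma))=\log\cosh(\gamma/2)\le\gamma^2/8$. By Pinsker's inequality, the first $N$ entries of the tape of $w$ under $\theta^\pm$ are within total variation distance $\gamma\sqrt N/4=1/16$ of fair coin flips. The first $T$ entries of the other two tapes are all wins for item 3 with probability $1-O(1/T)$.

Couple the tapes accordingly. If these entries agree and the run under $\tilde P$ has $n_w(T)\le N$, the two histories coincide up to time $T$. By Step 1, the law of the history under each of $\theta^\pm$ is therefore within $1/16+o(1)$ of $\tilde P$.

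Under $\tilde P$, at least one of the events $\{w^\top\theta_T\le0\}$ and $\{w^\top\theta_T\ge0\}$ has probability $1/2$ or more. The first is an error under $\theta^+$, and the second is an error under $\theta^-$. One of the two instances thus has error probability at least $7/16-o(1)$, which exceeds $0.4$ for large $T$. ∎
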